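# Tight Approximation Bounds for κ-Greedy Sparse Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard way to sparsify kernel ridge regression is to draw κ random candidates at each step, keep the one that lowers the objective most, and refit. We ask how the worst-case approximation error depends on κ. For a bounded kernel and regularization parameter λ, we show that the relative error after k steps is of exact order $\min\{1,(\lambda k)^{-1}+\lambda^{-2}k^{-1-2/\kappa}\}$ for every $\kappa\ne2$. For $\kappa=2$ we determine it up to logarithmic factors, and show that a logarithm is necessary. Thus a fixed accuracy takes $\lambda^{-2\kappa/(\kappa+2)}$ basis functions when $\kappa\ge3$, while uniform sampling takes $\lambda^{-1}$. The polynomial loss disappears if candidates are ranked by their gradients.

## 1 Introduction

The solution of kernel ridge regression, or equivalently the posterior mean of a Gaussian process, uses one basis function for each observation. Sparse methods keep only k of them. These may be sampled uniformly or found by greedy search. The method of [Smola and Bartlett, 2001] lies between the two: each step searches only κ random candidates, with κ = 59 as the suggested value.

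The parameter κ is usually viewed as a way to buy accuracy with computation. The analysis of [Zhang, 2002] gives the same bound $O(1/(\lambda^2k))$ for random, κ-greedy and fully greedy selection. That paper regards its inability to separate them as a shortcoming, since the greedier methods tend to do better in experiments.

In this paper we determine how the worst case depends on κ, and find that the order is reversed. For $\kappa\ge3$, the number of basis functions needed for a fixed relative accuracy is of order $\lambda^{-2\kappa/(\kappa+2)}$. Uniform sampling needs only $\lambda^{-1}$. Two candidates form the boundary case, where the loss is logarithmic. Our subject is the approximation of the training objective, uniformly over bounded kernels. We make no claim about typical data or generalization.

Section 2 reviews earlier results. Sections 3 and 4 introduce the notation and the algorithms. Upper bounds are proved in Section 5 and lower bounds in Section 6. Section 7 combines them into the main theorem and compares the methods. Section 8 concludes.

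## 2 Previous work

Consider inputs with $\|x_i\|\le1$, real outputs $y_i$, and $0<\lambda\le1$. Let $\hat w$ minimize

$$R(w)=\frac1{2n}\sum_{i=1}^n(w^Tx_i-y_i)^2+\frac\lambda2\|w\|^2,$$

and let $\Delta R(w)=R(w)-R(\hat w)$. For random, κ-greedy and fully greedy selection, Corollary 5.1 of [Zhang, 2002] gives

$$E\,\Delta R(w^k)\le R(0)\min\Big\{1,\frac4{\lambda^2k}\Big\}.\tag{1}$$

General results on greedy approximation [Jones, 1992, Barron et al., 2008, Shalev-Shwartz et al., 2010] yield the same order, because the dual coefficients of $\hat w$ can have 1-norm of order $\sqrt{R(0)}/\lambda$. The bounds in [Natarajan, 1995, Smola and Bartlett, 2001] involve condition numbers that can be arbitrarily large. For $\kappa\ge2$, we know of no earlier improvement of (1) that holds for all bounded kernels.

Uniform sampling is better understood. About $\lambda^{-1}$ samples, up to logarithms, preserve the statistical performance of ridge regression [Bach, 2013, Rudi et al., 2015]. Order $\lambda^{-1}$ is necessary for any selection rule [Zhang, 2002], and even for general low-rank approximations [Cesa-Bianchi et al., 2015]. We use this case only as a baseline.

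It is classical that greedy search can be misled by many weak decoys [DeVore and Temlyakov, 1996, Chen et al., 1999], and our examples build on this idea. Additional candidates are known to worsen the guarantee of k-means++ [Bhattacharya et al., 2020, Grunau et al., 2023]. Benefits of random candidate sets in forward selection are studied in [Mentch and Zhou, 2020, Chen et al., 2025]. Our contribution is the exact dependence on κ, k and λ in kernel regression. The upper bound is the harder part.

Its proof borrows four tools. The decrease of the Frobenius norm under a Cholesky step appears in [Steinerberger, 2024]. The trace exponential is the usual potential for matrix martingales [Tropp, 2011]. Weighting points by their visit counts comes from [Xie et al., 2023]; see also [Block et al., 2024]. Finally, we use the dyadic argument behind the Rademacher–Menshov inequality.

## 3 Preliminaries

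For a kernel with $K(x,x)\le1$, the vectors $x_i$ are the feature vectors of the data. A bound $K(x,x)\le M^2$ reduces to this case on replacing λ by $\lambda/M^2$. We work in the finite-dimensional span of the data. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, which in particular do not depend on κ or n.

For functions on $\{1,\dots,n\}$, write $\langle\varphi,\psi\rangle_n=\frac1n\sum_i\varphi(i)\psi(i)$, with norm $\|\cdot\|_n$. Define

$$C=\frac1n\sum_ix_ix_i^T,\qquad G=C+\lambda I,\qquad\|v\|_G^2=v^TGv,\qquad r(i)=y_i-\hat w^Tx_i.$$

Then $\operatorname{tr}C\le1$ and $\|r\|_n^2+\lambda\|\hat w\|^2=2R(\hat w)$. The optimality of $\hat w$ gives

$$\lambda\hat w=\frac1n\sum_ir(i)x_i,\qquad\Delta R(w)=\frac12\|\hat w-w\|_G^2.\tag{2}$$

Hence minimizing R over a subspace amounts to projecting $\hat w$ onto it in the G-norm.

**Proposition 3.1** *Let w minimize R over a subspace V. Let $z_i$ be the Euclidean projection of $x_i$ onto $V^\perp$, and put $a(i)=x_i^TG(\hat w-w)$. Let $\gamma(i)$ be the decrease of the minimum of R when $x_i$ is added to V. Then $a(i)=z_i^TG(\hat w-w)$, and*

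$$2\lambda\Delta R(w)=\langle r,a\rangle_n,\qquad a(i)^2\le2\gamma(i)\|z_i\|_G^2.\tag{3}$$

*Proof.* The vector $G(\hat w-w)$ is orthogonal to V. This proves the first claim, and shows that $2\Delta R(w)=\hat w^TG(\hat w-w)$. Now apply (2) to get the identity in (3). For the inequality, maximize $R(w)-R(w+\alpha z_i)=\alpha a(i)-\alpha^2\|z_i\|_G^2/2$ over α. □

We call $\gamma(i)$ the *gain* of i.

## 4 Sparse regression algorithms

Our main object is the following algorithm. The value $\kappa=\infty$ means that every index is a candidate. Ties are resolved by a fixed ordering of the indices.

**Algorithm 1** *(Subspace κ-greedy regression)*

> let $V_0=\{0\}$ and $w^0=0$
> for $t=0,1,\dots$
> &emsp;draw κ candidates independently and uniformly from $\{1,\dots,n\}$
> &emsp;let $i_t$ be the candidate with the largest gain
> &emsp;let $V_{t+1}=V_t+\operatorname{span}\{x_{i_t}\}$, and let $w^{t+1}$ minimize R over $V_{t+1}$
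> end

For $\kappa=1$ this is uniform Nyström sampling, and for $\kappa=\infty$ it is Algorithm 4 of [Zhang, 2002]. In between it is the selection rule of [Smola and Bartlett, 2001], except that we draw candidates with replacement. Our lower bounds hold under either convention.

We also consider two variants.

**Algorithm 2** *(Two-term κ-greedy regression)*

> Draw candidates as above. Choose a candidate i and scalars α, β to minimize $R(\beta w^t+\alpha x_i)$, and let $w^{t+1}=\beta w^t+\alpha x_i$.

**Algorithm 3** *(Gradient κ-greedy regression)*

> Proceed as in Algorithm 1, but keep the candidate with the largest $|x_i^T\nabla R(w^t)|$.

Algorithm 2 corresponds to Algorithms 1 and 3 of [Zhang, 2002]. Algorithm 3 is a sampled form of the fully corrective method in [Shalev-Shwartz et al., 2010]. Its score is $|a(i)|$, which takes $O(n)$ kernel evaluations once the current predictions are stored.

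The worst-case relative error of Algorithm 1 is

$$\mathcal E_\kappa(k,\lambda)=\sup\frac{E\,\Delta R(w^k)}{R(0)},$$

where the supremum is over all n and all data with $\|x_i\|\le1$ and $y\ne0$.

## 5 Approximation bounds for κ-greedy algorithms

We first record the baseline. It follows from the standard leave-one-out argument [Bousquet and Elisseeff, 2002, Zhang, 2003].

**Proposition 5.1** *For $\kappa=1$, Algorithm 1 satisfies $E\,R(w^k)\le\big(1+\frac{\sqrt2}{\lambda(k+1)}\big)^2R(\hat w)$.*

*Proof.* Add an independent draw $(x,y)$ to the k selected points. Let $\bar v$ minimize the ridge objective of these $k+1$ points. Let v minimize the same function with the term of $(x,y)$ deleted. Then $v\in V_k$, and strong convexity gives $\|v-\bar v\|\le|\bar v^Tx-y|/(\lambda(k+1))$.

The function $N(w)=((w^Tx-y)^2+\lambda\|w\|^2)^{1/2}$ is $\sqrt2$-Lipschitz, so $N(v)\le(1+\frac{\sqrt2}{\lambda(k+1)})N(\bar v)$. Independence gives $E\,N(v)^2=2E\,R(v)$. Exchangeability and the optimality of $\bar v$ give $E\,N(\bar v)^2\le2R(\hat w)$. □

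For $\kappa\ge2$, a point can be passed over for a long time, and the set of such points changes as the algorithm runs. We need some notation to follow this.

Let $E_t$ and $P_t$ denote expectation and probability given the first t steps. Let $Q_t$ be the Euclidean projection onto $V_t^\perp$. Write $z_{t,i}=Q_tx_i$, $a_t$ and $\gamma_t$ for the quantities of Proposition 3.1 at $V_t$. Put

$$u_t=\hat w-w^t,\qquad\Delta_t=\Delta R(w^t),\qquad\pi_t(i)=nP_t(i_t=i).$$

Let $v_t$ be the unit vector along $z_{t,i_t}$, or zero if $z_{t,i_t}=0$. The nonzero $v_t$ are orthonormal, and $Q_{t+1}=Q_t-v_tv_t^T$. We divide the indices into those with high and low selection probability:

$$H_t=\{i:\pi_t(i)\ge1/2\},\qquad L_t=\{i:\pi_t(i)<1/2\}.$$

The first lemma shows that a direction which has had many chances to be selected is nearly contained in $V_t$.

**Lemma 5.1** *Fix $m\ge1$, and for $t\ge m$ let*

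$$Y_t=Q_t\Big(\sum_{s=m}^{t-1}\frac1n\sum_i\pi_s(i)x_ix_i^T\Big)Q_t.$$

*For any selection rule, $E_m\max_{m\le t<2m}\|Y_t\|\le2\ln m$.*

*Proof.* Put $\phi(x)=\exp(x)-1$, $z=z_{t,i_t}$, $D=E_t\,zz^T$ and $Z=Y_t+D$. Then $Y_{t+1}$ is the compression of Z to $v_t^\perp$. Jensen's inequality gives $\phi(b^TZb)\le b^T\phi(Z)b$ for every unit vector b. Summing over an eigenbasis of the compression, and using $\phi(Z)\succeq0$ and $\|z\|\le1$, we obtain

$$\operatorname{tr}\phi(Y_{t+1})\le\operatorname{tr}\phi(Z)-v_t^T\phi(Z)v_t\le\operatorname{tr}\phi(Z)-z^T\phi(Z)z.$$

Therefore

$$E_t\operatorname{tr}\phi(Y_{t+1})\le\operatorname{tr}\phi(Z)-\operatorname{tr}(\exp(Z)D)+\operatorname{tr}D\le\operatorname{tr}\phi(Y_t)+1.$$

The last step is the tangent inequality at Z for the convex function $\operatorname{tr}\exp$. Since $Y_m=0$, it follows that $E_m\exp\|Y_t\|\le m$ for $m\le t<2m$. Hence $E_m\exp(\max_t\|Y_t\|)\le m^2$, and Jensen's inequality finishes the proof. □

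The next lemma is the main step. It reduces the analysis of any selection rule to a bound on the gradients at the points that the rule avoids. Write $\ell_k=\log_2(2k)$.

**Lemma 5.2** *Consider any selection rule, with $w^t$ minimizing R over $V_t$. Let $S_m=\sum_{t=m}^{2m-1}\|a_t1_{L_t}\|_n$. Suppose that $E\,S_m\le\psi(m)\sqrt{2E\Delta_m}$ for all $m\ge1$, where ψ is nonnegative and nondecreasing. Then*

$$E\Delta_k\lesssim R(\hat w)\,\frac{\psi(k)^2+\lambda k+\ell_k^6}{\lambda^2k^2}.$$

*Proof.* Let m be a power of two, and put $\ell=\ell_m$ and $d=\|u_m\|_G=\sqrt{2\Delta_m}$. Sums and maxima over t refer to $m\le t<2m$.

*Step 1: splitting the gradient.* Put $q_t=Q_tCu_t$. By Proposition 3.1, $a_t(i)=\lambda z_{t,i}^T\hat w+x_i^Tq_t$. Thus $a_t=b_t+c_t$, where

$$b_t(i)=a_t(i)1_{L_t}(i)+\lambda z_{t,i}^T\hat w\,1_{H_t}(i),\qquad c_t(i)=x_i^Tq_t\,1_{H_t}(i).$$

The vectors $z_{t,i_t}$ have norm at most one, and are orthogonal to each other and to $w^m$. Bessel's inequality gives $\sum_t(z_{t,i_t}^T\hat w)^2\le\|u_m\|^2\le d^2/\lambda$. Since $1_{H_t}\le2\pi_t$, the squared norms of the second terms of $b_t$ have conditional expected sum at most $2\lambda d^2$. By the Cauchy–Schwarz inequality, $B=\sum_t\|b_t\|_n$ satisfies

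$$E_mB\le E_mS_m+d\sqrt{2\lambda m}.\tag{4}$$

*Step 2: counting visits.* Let $N_t(i)$ be the number of times $s\in[m,t]$ with $i\in H_s$. Then

$$\sum_{t:\,i\in H_t}\frac1{N_t(i)}\le1+\ln m\le\ell,\qquad N_t(i)\le1+2\sum_{s=m}^{t-1}\pi_s(i).$$

Because $q_t=Q_tq_t$, the second bound implies

$$\frac1n\sum_iN_t(i)(x_i^Tq_t)^2\le(1+2\|Y_t\|)\|q_t\|^2.$$

Define $W=\ell(1+2\max_t\|Y_t\|)$ and $X=(W\sum_t\|q_t\|^2)^{1/2}$. Apply the Cauchy–Schwarz inequality over the pairs $(t,i)$ with $i\in H_t$, using the weights $N_t(i)$. On every sample path, and for arbitrary functions $\varphi_t$, this gives

$$\sum_t\langle\varphi_t,c_t\rangle_n\le\big\|\max_t|\varphi_t|\big\|_n\,X.\tag{5}$$

*Step 3: bounding X.* Take $\varphi_t(i)=x_i^Tu_t$, so that $\|\varphi_t\|_n\le d$. We claim that

$$\big\|\max_t|\varphi_t|\big\|_n\le\ell d.\tag{6}$$

Indeed, $u_m-u_t=w^t-w^m$ is a sum of increments of the sequence $w^s$ over dyadic subintervals of $[m,2m]$, with at most one interval of each length $1,2,\dots,m/2$. For a fixed length, the increments $\delta_j$ are G-orthogonal, since the $w^s$ are projections onto nested subspaces. Hence

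$$\frac1n\sum_i\max_j(x_i^T\delta_j)^2\le\sum_j\|\delta_j\|_G^2\le d^2.$$

Adding the contributions of $\varphi_m$ and of the $\log_2m$ lengths proves (6).

Now $\|q_t\|^2\le u_t^TC^2u_t\le u_t^TCGu_t=\langle\varphi_t,a_t\rangle_n$. Sum over t and use (5) and (6):

$$X^2\le W(dB+\ell dX)\le W\ell d\,(B+X).$$

This quadratic inequality forces $X\le B+W\ell d$.

*Step 4: the recursion.* Use (3), the monotonicity of $\Delta_t$, and (5) with $\varphi_t=r$:

$$2\lambda m\Delta_{2m}\le\sum_t\langle r,a_t\rangle_n\le\|r\|_n(B+X)\le\sqrt{2R(\hat w)}\,(2B+W\ell d).$$

Lemma 5.1 gives $E_mW\le3\ell^2$. Taking expectations, and using (4) and $E\,d\le\sqrt{2E\Delta_m}$, we obtain

$$E\Delta_{2m}\le\sqrt{A_m\,E\Delta_m},\qquad A_m=\frac{9R(\hat w)\big(\psi(m)+\sqrt{\lambda m}+\ell_m^3\big)^2}{\lambda^2m^2}.$$

We have $A_m\le4A_k$ whenever $m\le k\le2m$. Also $\Delta_1\le\Delta_0\le\|\hat w\|^2\le2R(\hat w)/\lambda\le A_1$. Induction gives $E\Delta_m\le16A_m$ for powers of two. Thus $E\Delta_k\le64A_k$ for all k. □

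The dependence on κ enters through the unexplained part of the covariance. Let $C_t=Q_tCQ_t$ and $F_t=\operatorname{tr}C_t^2$.

**Lemma 5.3** *In Algorithm 1, $F_t$ is nonincreasing, and for $t\ge1$,*

$$E\,F_t\le\begin{cases}\ln(4t)/t&\text{if }\kappa=2,\\4t^{-2/\kappa}&\text{if }3\le\kappa\le\infty.\end{cases}$$

*Proof.* Let $h(i)=z_{t,i}^TC_tz_{t,i}$. Its average over i is $F_t$, and $0\le h(i)\le\|C_t\|\le\sqrt{F_t}$. Moreover,

$$F_t-F_{t+1}=2v_t^TC_t^2v_t-(v_t^TC_tv_t)^2\ge(v_t^TC_tv_t)^2\ge h(i_t)^2.$$

Since $F_0\le1$, the case $\kappa=\infty$ follows.

For finite κ, order the indices from least to most preferred, and identify the j-th with the interval $((j-1)/n,j/n]$. Then h is a step function on $(0,1]$. The selected index corresponds to the maximum of κ uniform variables, which has density $\kappa x^{\kappa-1}$.

Suppose $F_t>0$, and put $p=\sqrt{F_t}/2$. Then $\int_0^ph\le F_t/2$, so

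$$\frac{F_t^2}4\le\Big(\int_p^1h\Big)^2\le E_t\,h(i_t)^2\int_p^1\frac{dx}{\kappa x^{\kappa-1}}.\tag{7}$$

The last integral is at most $p^{2-\kappa}$ if $\kappa\ge3$, and equals $\frac14\ln(4/F_t)$ if $\kappa=2$. Thus $E_t(F_t-F_{t+1})$ is at least $2^{-\kappa}F_t^{1+\kappa/2}$ in the first case, and at least $F_t^2/\ln(4/F_t)$ in the second. Both functions are convex on $[0,1]$, with value zero at zero. By Jensen's inequality, the same recursions hold for $\bar F_t=E\,F_t$, which we may assume positive.

For $\kappa\ge3$ we get $\bar F_{t+1}^{-\kappa/2}\ge\bar F_t^{-\kappa/2}+2^{-\kappa}$, which gives the claim. For $\kappa=2$, either $\bar F_t<1/t$, or $1/\bar F_{s+1}\ge1/\bar F_s+1/\ln(4t)$ for all $s<t$. The claim follows in both cases. □

**Theorem 5.1** *Algorithm 1 satisfies*

$$E\,\Delta R(w^k)\lesssim R(\hat w)\Big(\frac1{\lambda k}+\frac1{\lambda^2k^{1+2/\kappa}}\Big)\qquad(3\le\kappa\le\infty).$$

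*Algorithm 1 with $\kappa=2$, and Algorithm 3 with any κ, satisfy*

$$E\,\Delta R(w^k)\lesssim R(\hat w)\Big(\frac1{\lambda k}+\frac{\ell_k^6}{\lambda^2k^2}\Big).$$

*Proof.* Both algorithms rank the indices by a nonnegative score, and $\pi_t$ is nondecreasing in the rank. Every index of $L_t$ therefore ranks below every index of $H_t$. Since $P_t(i_t\in H_t)\ge1/2$, the score of any $i\in L_t$ is at most twice the conditional expected score of $i_t$.

In Algorithm 1 the score is the gain. The average of $\|z_{t,i}\|_G^2$ over i is at most $F_t+\lambda$. For $t\ge m$, (3) therefore gives

$$\|a_t1_{L_t}\|_n^2\le4(F_m+\lambda)\,E_t(\Delta_t-\Delta_{t+1}).$$

Summing over $m\le t<2m$ and using the Cauchy–Schwarz inequality, we get $E_mS_m\le\sqrt{4m(F_m+\lambda)\Delta_m}$. Hence

$$E\,S_m\le\sqrt{2m(E\,F_m+\lambda)}\,\sqrt{2E\Delta_m}.$$

By Lemma 5.3, we can apply Lemma 5.2 with $\psi(m)^2=8m^{1-2/\kappa}+2\lambda m$ for $\kappa\ge3$, and with $\psi(m)^2=2\ln(4m)+2\lambda m$ for $\kappa=2$. In the first case the logarithmic term is absorbed, since $\ell_k^6\lesssim k^{1/3}\le k^{1-2/\kappa}$.

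In Algorithm 3 the score is $|a_t(i)|$, so $\|a_t1_{L_t}\|_n\le2E_t|a_t(i_t)|$. By (3) and the orthonormality of the nonzero $v_t$,

$$\sum_{t=m}^{2m-1}|a_t(i_t)|\le\sum_{t=m}^{2m-1}\sqrt{2(\Delta_t-\Delta_{t+1})}\,\|v_t\|_G\le\sqrt{2\Delta_m}\,\sqrt{\operatorname{tr}C+\lambda m}.$$

Thus Lemma 5.2 applies with $\psi(m)=2\sqrt{1+\lambda m}$. □

## 6 Lower bounds for κ-greedy algorithms

The term $1/(\lambda k)$ is explained by an example from [Zhang, 2002]. Take $n=2k$ orthonormal inputs with $y_i=1$. Then $R(0)=1/2$, and each unused input contributes $1/(2n(1+\lambda n))$ to $\Delta R$. Every k-term vector w therefore satisfies

$$\frac{\Delta R(w)}{R(0)}\ge\frac1{2(1+2\lambda k)}\ge\frac16\min\Big\{1,\frac1{\lambda k}\Big\}.\tag{8}$$

Our examples use two further observations. First, if $f,\xi_1,\dots,\xi_j$ are nonzero and mutually G-orthogonal, then

$$\operatorname{dist}_G\big(f,\operatorname{span}\{f+\xi_l\}_{l\le j}\big)^2=\Big(\|f\|_G^{-2}+\sum_l\|\xi_l\|_G^{-2}\Big)^{-1}.\tag{9}$$

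This follows by minimizing $\alpha_0^2\|f\|_G^2+\sum_l\alpha_l^2\|\xi_l\|_G^2$ subject to $\alpha_0+\dots+\alpha_j=1$.

Second, write $R(w)=R(0)-g^Tw+\frac12w^TGw$, where $g=\frac1n\sum_iy_ix_i$. The minimizer over any subspace has norm at most $\|g\|/\lambda$. Changing g and G by $o(1)$ in norm, while keeping $G\succeq\lambda I$, thus changes all subspace minima by $o(1)$, uniformly. We may therefore compute with a limiting objective as $n\to\infty$. Any finite collection of strict inequalities between limiting gains then holds for large n.

**Theorem 6.1** *For every $1\le\kappa\le\infty$,*

$$\mathcal E_\kappa(k,\lambda)\gtrsim\min\Big\{1,\frac1{\lambda^2k^{1+2/\kappa}}\Big\}.$$

*This remains true if we require $\|x_i\|=1$ and $y_i\in\{-1,0,1\}$.*

*Proof.* By (8) we may assume $\lambda k\ge1$. Choose a rational p with $\frac12(2k)^{-1/\kappa}\le p<(2k)^{-1/\kappa}$, and define $s>0$ by

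$$s^2=\min\Big\{\frac p{4\lambda k},\frac\lambda p\Big\}\le\frac14.$$

Let $e,f,\zeta_1,\zeta_2,\dots$ be orthonormal. There are two kinds of data.

- A fraction p are *informative*. They equal $\sqrt{1-s^2}\,e\pm sf$ with output $\pm1$, and the two signs are equally frequent.
- The others are *decoys* $(f+\sqrt k\,\zeta_j)/\sqrt{k+1}$ with output 0. Each has its own $\zeta_j$.

We have $g=psf$ and $R(0)=p/2$. Up to $o(1)$ in operator norm, G is diagonal with entries

$$G_e=p(1-s^2)+\lambda,\qquad G_f=ps^2+\frac{1-p}{k+1}+\lambda\le3\lambda,\qquad G_\zeta=\lambda.$$

In the limit, $\hat w$ is a multiple of f, and

$$\frac{\Delta R(0)}{R(0)}=\frac{ps^2}{G_f}\ge\frac13\min\Big\{1,\frac{p^2}{4\lambda^2k}\Big\}.\tag{10}$$

Every input is a multiple of a vector $f+\xi$ with ξ G-orthogonal to f. For a decoy, $\|\xi\|_G^2=\lambda k$. For an informative point,

$$\|\xi\|_G^2=\frac{(1-s^2)G_e}{s^2}\ge\frac{9p}{16s^2}>2\lambda k.$$

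By (9), as long as only decoys have been selected, an unused decoy has strictly larger gain than an informative point.

For finite κ, the probability that one of the first k candidate sets contains no unused decoy is at most $kp^\kappa+o(1)\le\frac12+o(1)$. For $\kappa=\infty$ it is zero when n is large. Outside this event the algorithm selects k decoys, and (9) gives

$$\Delta R(w^k)=\frac{\Delta R(0)}{1+G_f/\lambda}\ge\frac{\Delta R(0)}4$$

in the limit. Combine this with (10) and $p^2\ge k^{-2/\kappa}/16$. □

For $\kappa=2$ this example adds nothing to (8). However, the last integral in (7) then receives equal contributions from all scales. An example that uses many scales at once gives the following result.

**Theorem 6.2** $\displaystyle\mathcal E_2(k,\lambda)\gtrsim\min\Big\{1,\frac{\ln k}{\lambda^2k^2}\Big\}.$

*Proof.* See Appendix A. □

The improvement over (1) in Theorem 5.1 depends on refitting all coefficients.

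**Theorem 6.3** *For every $1\le\kappa\le\infty$, k and λ, there are data on which Algorithm 2 has*

$$E\,\Delta R(w^k)\gtrsim R(0)\min\Big\{1,\frac1{\lambda^2k}\Big\}.$$

*Proof.* See Appendix B. □

## 7 Relationship among different methods

We can now state the main result.

**Theorem 7.1** *Let $k\ge1$ and $0<\lambda\le1$. For $\kappa=1$ and for $3\le\kappa\le\infty$,*

$$\mathcal E_\kappa(k,\lambda)\asymp\min\Big\{1,\ \frac1{\lambda k}+\frac1{\lambda^2k^{1+2/\kappa}}\Big\}.$$

*For $\kappa=2$,*

$$\min\Big\{1,\frac1{\lambda k}+\frac{\ln k}{\lambda^2k^2}\Big\}\lesssim\mathcal E_2(k,\lambda)\lesssim\min\Big\{1,\frac1{\lambda k}+\frac{\ln^6(2k)}{\lambda^2k^2}\Big\}.$$

*Proof.* The upper bounds follow from Proposition 5.1, Theorem 5.1 and $0\le R(\hat w)\le R(w^k)\le R(0)$. The lower bounds follow from (8) and Theorems 6.1 and 6.2. □

For $\kappa\ne2$ and ε below an absolute constant, the number of steps needed to guarantee expected relative error ε is therefore of order

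$$\frac1{\lambda\epsilon}+\Big(\frac1{\lambda^2\epsilon}\Big)^{\kappa/(\kappa+2)}.$$

Table 1 lists some cases. Its entry for Algorithm 2 combines Theorem 6.3 with (1). The proof of (1) covers both sampling conventions, since it only compares the selected candidate with one uniform draw.

Table 1: Worst-case number of steps for a small fixed relative error, as $\lambda\to0$

| method | order of k |
|---|---|
| Algorithm 1, $\kappa=1$ | $\lambda^{-1}$ |
| Algorithm 1, $\kappa=2$ | between $\lambda^{-1}\ln^{1/2}(1/\lambda)$ and $\lambda^{-1}\ln^3(1/\lambda)$ |
| Algorithm 1, $\kappa=3$ | $\lambda^{-6/5}$ |
| Algorithm 1, $\kappa=59$ | $\lambda^{-118/61}$ |
| Algorithm 1, $\kappa=\infty$ | $\lambda^{-2}$ |
| Algorithm 2, any κ | $\lambda^{-2}$ |
| Algorithm 3, any κ | between $\lambda^{-1}$ and $\lambda^{-1}\ln^3(1/\lambda)$ |

In particular, (1) is tight for all three greedy algorithms of [Zhang, 2002], and loose only for the random one.

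The separation also occurs on a single data set. In the proof of Theorem 6.1, two informative points of opposite sign span the limiting solution. Uniform sampling finds such a pair after $3/p=O(k^{1/\kappa})$ draws on average. With constant probability, κ-greedy selection has not kept even one of them after k steps.

These points are rejected because the gain divides the squared gradient by a curvature term. Their common component e makes the curvature large, although that cost would vanish once one of them was selected. Algorithm 3 omits the division, and its proof pays for the curvature only once, through $\operatorname{tr}C\le1$.

Another remedy is to make every second selection uniform, as [Steinerberger, 2024] suggests for pivoted Cholesky factorization. Proposition 5.1, applied to the uniform selections alone, then restores the optimal worst-case order.

## 8 Summary

We have determined the worst-case approximation error of κ-greedy kernel regression up to absolute constants for every $\kappa\ne2$. For each fixed finite $\kappa\ge2$, the required sparsity is polynomially smaller in $1/\lambda$ than the classical bound indicates. It is nevertheless larger than for uniform sampling: logarithmically for two candidates, and polynomially for three or more. Ranking by the gradient removes the polynomial loss.

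We have not found the exact power of the logarithm at $\kappa=2$. Our examples also use specially constructed kernels in high dimension, and the corresponding rates for a fixed smooth kernel remain open.

## A Proof of Theorem 6.2

By (8) we may assume $\lambda k\ge1$.

*Parameters.* Let $J=\lfloor\sqrt k\rfloor$ and $p_b=\sqrt{b/(4k)}$. For $b=1,\dots,J$ put $\tau_b=p_b-p_{b-1}$, and let $F=\sum_b\tau_b^2$. Then

$$\tau_b\ge\frac1{4\sqrt{bk}},\qquad\frac{\ln k}{32k}\le F\le\tau_1p_J=\frac{\sqrt J}{4k}.$$

Define

$$\epsilon=\min\Big\{1,\frac F{512\lambda^2k}\Big\},\quad\mu=(1+\epsilon)\lambda,\quad s_b^2=\frac{4\epsilon\lambda}{\tau_b},\quad\nu_b=1+\frac{\tau_b/4+\lambda}{\mu s_b^2}.$$

These satisfy $s_b^2\le F/(128\tau_b)\le1$ and

$$\nu_b\ge\frac{\tau_b^2}{32\epsilon\lambda^2}\ge\frac{16k\tau_b^2}F\ge4.$$

In particular, $\sum_b\nu_b\ge16k$. Choose $0<\omega_1<\dots<\omega_J<2\omega_1$ so that the weights $\rho_b=\omega_b\nu_b$ sum to one. Then

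$$\omega_J<\frac1{8k},\qquad\rho_b-\omega_b\ge3\omega_b>\omega_J.\tag{11}$$

*Data.* Take orthonormal vectors $e_b,f_b$ ($b\le J$) and $\zeta_i$ ($i\le n$), and put $f=\sum_b\sqrt{\rho_b}f_b$. Block b consists of two classes, each containing a fraction $\tau_b/2+o(1)$ of the data. Their base vectors and outputs are

$$\bar x=\tfrac12(e_b\pm s_bf_b),\qquad y=\pm\frac{2\mu\sqrt{\rho_b}}{\tau_bs_b}.$$

The remaining data have base vector 0 and output 0. The actual inputs are

$$x_i=\bar x_i+\eta^iD_i,\qquad D_i=f+\sqrt{k\mu/\lambda}\,\zeta_i,$$

where $\eta^i$ is the i-th power of a small $\eta>0$. They have norm at most one when η is small. We first let $\eta\to0$ and then $n\to\infty$.

The limiting G is diagonal, with entries $\tau_b/4+\lambda$ on $e_b$, μ on $f_b$, and λ on $\zeta_i$. Also $g=\mu f$ and $R(0)=\mu^2/(2\epsilon\lambda)$. Hence $\hat w=f$ and

$$\Delta R(0)/R(0)=\epsilon\lambda/\mu\ge\epsilon/2.$$

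*Limiting spans.* Fix a set of selected indices. In each represented class, let $i^*$ be the largest selected index. As $\eta\to0$, $x_{i^*}$ tends to the base vector of the class, and $(x_i-x_{i^*})/\eta^i\to D_i$ for every other selected i in the class. An input with base vector 0 is already a multiple of $D_i$.

These limits are linearly independent, so the selected span converges to their span. The first point of a class thus contributes its base vector, and every other new point contributes a decoy $D_i$. For fixed n there are finitely many index sets, so we can choose η to make all subspace minima as close to their limits as we wish.

Let $\mu U$ be the squared G-distance from f to the span of the represented base vectors. Block b contributes $\rho_b$ to U if it is untouched. By (9), it contributes $\rho_b(1-1/\nu_b)=\rho_b-\omega_b$ if one of its classes is represented. It contributes 0 if both are. With j decoys, apply (9) to the component of f that is G-orthogonal to those base vectors. This gives

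$$\Delta R/\Delta R(0)=(1/U+j/k)^{-1},\tag{12}$$

which is read as zero if $U=0$.

*Ranking.* Suppose $U\ge1/2$, and consider an index not yet selected. There are three cases.

- It lies in an untouched block b. It then lowers U by $\omega_b$. By (11), this raises $1/U$ by $\omega_b/(U(U-\omega_b))<1/k$.
- It lies in the unrepresented class of a touched block. By (11), it lowers U by more than $\omega_J$.
- It contributes a decoy, and raises $j/k$ by $1/k$.

Among unselected indices, those in untouched blocks therefore have strictly the smallest gains, and these gains increase with b.

With probability $1-o(1)$, no index is drawn twice in k steps. Apart from that exception, an untouched block b can be selected only if both candidates lie in blocks $1,\dots,b$ and at least one lies in block b. This has probability $p_b^2-p_{b-1}^2+o(1)=1/(4k)+o(1)$ per step.

*Conclusion.* Stop after k steps, or earlier if the total weight $\sum\rho_b$ of the touched blocks exceeds $1/2$. Until then $U\ge1/2$, so the expected touched weight at the stopping time is at most $1/4+o(1)$. By Markov's inequality, with probability at least $1/2-o(1)$ we still have $U\ge1/2$ after k steps. In that event (12) is at least $1/3$. It follows that $\mathcal E_2(k,\lambda)\ge\epsilon/12$, and the lower bound on F proves the theorem. □

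## B Proof of Theorem 6.3

First let $\kappa=\infty$. If $\lambda k<1$, use (8). Otherwise use the data of Theorem 6.1 with n large. By symmetry, the minimizer of R over the span of $j\le k$ decoys is a multiple of their sum, and it is nonzero by (9). A two-term update with a new decoy therefore achieves the full refitted gain. Any other update achieves at most its refitted gain. Algorithm 2 thus selects only decoys, and has the same error as Algorithm 1.

Now let κ be finite. Put $\epsilon=\min\{1,1/(\lambda^2k)\}/25600$ and $s^2=\epsilon\lambda$. With $e,f,\zeta_j$ orthonormal, take the $4N$ observations

$$x=\tfrac12(e+\sigma sf+\sigma's'\zeta_j),\qquad y=\sigma\qquad(\sigma,\sigma'=\pm1,\ j\le N).$$

Then G is diagonal, with $G_e=\frac14+\lambda$, $G_f=s^2/4+\lambda\le2\lambda$ and $G_\zeta=s'^2/(4N)+\lambda$. Choose $s'>0$ so that $s'^2G_\zeta=25s^2G_f$. This gives $s'^2\le50s^2\le1$, so $\|x\|\le1$.

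The solution $\hat w$ is a multiple of f, and $\Delta R(0)/R(0)=s^2/(4G_f)\ge\epsilon/8$.

From now on, all inner products and norms are those of G. Normalize the basis vectors to $\bar e,\bar f,\bar\zeta_j$, and rescale the outputs so that $\hat w=\bar f$. Each input is a multiple of

$$v=\bar e+\theta(\sigma\bar f+5\sigma'\bar\zeta_j),\qquad\theta^2=\frac{s^2G_f}{G_e}\le8\epsilon\lambda^2\le\frac1{3200k}.$$

As $N\to\infty$, with probability tending to one, all candidates in the first k steps have different values of j. Assume that this happens.

The vector $w^{t+1}$ is the projection of $\bar f$ onto the span of $w^t$ and the selected v. Put $\omega_t=\|w^t\|^2$ and $u_t=\bar f-w^t$. Then $\Delta R(w^t)/\Delta R(0)=1-\omega_t$, and

$$\omega_{t+1}-\omega_t=\frac{\langle u_t,v\rangle^2}{\operatorname{dist}(v,\operatorname{span}\{w^t\})^2}.\tag{13}$$

For $t\ge1$, $u_t$ is orthogonal to the previously selected vector $v'$, and also to the new direction $\bar\zeta_j$ of v. Since $v-v'$ has no $\bar e$ component,

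$$|\langle u_t,v\rangle|=|\langle u_t,v-v'\rangle|\le\theta(2+5\sqrt{\omega_t}).$$

The resulting bound also holds at $t=0$, where $|\langle u_0,v\rangle|=\theta$.

If $\omega_t\le1/25$, the new direction makes the denominator of (13) at least $25\theta^2$. Hence $\omega_{t+1}\le1/25+9/25=2/5$.

If $\omega_t>1/25$, we use $|\langle w^t,v\rangle|\le|\langle\bar f,v\rangle|+|\langle u_t,v\rangle|\le8\theta$. The denominator is then at least $1-1600\theta^2\ge1/2$, and the increment is at most $98\theta^2$.

It follows that $\omega_k\le2/5+98k\theta^2<1/2$, and so $\Delta R(w^k)\ge\epsilon R(0)/16$. □

## References

[Bach, 2013] Bach, F. (2013). Sharp analysis of low-rank kernel matrix approximations. In *COLT*.

[Barron et al., 2008] Barron, A., Cohen, A., Dahmen, W., and DeVore, R. (2008). Approximation and learning by greedy algorithms. *Ann. Statist.*, 36:64–94.

[Bhattacharya et al., 2020] Bhattacharya, A., Eube, J., Röglin, H., and Schmidt, M. (2020). Noisy, greedy and not so greedy k-means++. In *ESA*.

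[Block et al., 2024] Block, A., Rakhlin, A., and Shetty, A. (2024). On the performance of empirical risk minimization with smoothed data. arXiv:2402.14987.

[Bousquet and Elisseeff, 2002] Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR*, 2:499–526.

[Cesa-Bianchi et al., 2015] Cesa-Bianchi, N., Mansour, Y., and Shamir, O. (2015). On the complexity of learning with kernels. In *COLT*.

[Chen et al., 1999] Chen, S., Donoho, D., and Saunders, M. (1999). Atomic decomposition by basis pursuit. *SIAM J. Sci. Comput.*, 20:33–61.

[Chen et al., 2025] Chen, X., Klusowski, J., Tan, Y. S., and Yu, C. (2025). Understanding randomization in greedy model search. arXiv:2506.15643.

[DeVore and Temlyakov, 1996] DeVore, R. and Temlyakov, V. (1996). Some remarks on greedy algorithms. *Adv. Comput. Math.*, 5:173–187.

[Grunau et al., 2023] Grunau, C., Özüdoğru, A., Rozhoň, V., and Tětek, J. (2023). A nearly tight analysis of greedy k-means++. In *SODA*.

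[Jones, 1992] Jones, L. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*, 20:608–613.

[Mentch and Zhou, 2020] Mentch, L. and Zhou, S. (2020). Randomization as regularization: a degrees of freedom explanation for random forest success. *JMLR*, 21.

[Natarajan, 1995] Natarajan, B. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 24:227–234.

[Rudi et al., 2015] Rudi, A., Camoriano, R., and Rosasco, L. (2015). Less is more: Nyström computational regularization. In *NIPS 28*.

[Shalev-Shwartz et al., 2010] Shalev-Shwartz, S., Srebro, N., and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 20:2807–2832.

[Smola and Bartlett, 2001] Smola, A. and Bartlett, P. (2001). Sparse greedy Gaussian process regression. In *NIPS 13*, pages 619–625.

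[Steinerberger, 2024] Steinerberger, S. (2024). Randomly pivoted partial Cholesky: random how? arXiv:2404.11487.

[Tropp, 2011] Tropp, J. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 16:262–270.

[Xie et al., 2023] Xie, T., Foster, D., Bai, Y., Jiang, N., and Kakade, S. (2023). The role of coverage in online reinforcement learning. In *ICLR*.

[Zhang, 2002] Zhang, T. (2002). Approximation bounds for some sparse kernel regression algorithms. *Neural Computation*, 14:3013–3042.

[Zhang, 2003] Zhang, T. (2003). Leave-one-out bounds for kernel methods. *Neural Computation*, 15:1397–1437.
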